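Claude

*Autonomous unpublished manuscript*

*Research Article*

# The $K$-Functional in Learning Theory with a Limited Number of Centers

The regularization error of a kernel method is governed by a $K$-functional whose infimum runs over a whole reproducing kernel Hilbert space, whereas a learning machine uses finitely many centers. We determine the cost of this restriction for kernels of finite order on the unit sphere. For every function in $L^p$, $1\le p\le\infty$, the $K$-functional over networks with $n$ free centers is equivalent, up to a constant factor in $n$, to the unrestricted $K$-functional plus the error of best $n$-term approximation. Thus few centers and a small norm, if attainable separately, are attainable together. For centers fixed on a covering, we find the multiplicity at which this equivalence breaks down.

## 1. Introduction

A kernel method fits a function to data by balancing a loss against a norm. Let $K$ be a Mercer kernel on a compact set $X$, let $K_x=K(x,\cdot)$, and let $(\mathcal H_K,\|\cdot\|_K)$ be its reproducing kernel Hilbert space. In the Tikhonov scheme for support vector machines, the penalty $\lambda\|g\|_K^2$ is added to the empirical loss. The regularization error of the scheme is estimated (see [1, 2]) by the case $V=\mathcal H_K$ of the $K$-functional

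$$
\mathcal K(f,\lambda)_V=\inf_{g\in V}\left(\|f-g\|_p+\lambda\|g\|_K^2\right),\qquad \lambda>0,\ V\subset\mathcal H_K. \tag{1.1}
$$

We omit the subscript when $V=\mathcal H_K$. A scheme with offset leads to $\overline{\mathcal K}(f,\lambda)_V=\inf_{b\in\mathbb R}\mathcal K(f-b,\lambda)_V$. We also put $E(f)_V=\inf_{g\in V}\|f-g\|_p$.

The functions that a machine can store are the networks, that is, the members of

$$
\mathcal H_K^\Lambda=\operatorname{span}\{K_\omega:\omega\in\Lambda\},\qquad \Sigma_n=\bigcup_{\#\Lambda\le n}\mathcal H_K^\Lambda . \tag{1.2}
$$

Sheng and Xiang [3] estimated (1.1) on the sphere for $V=\mathcal H_K^\Lambda$, where $\Lambda$ is a covering of bounded multiplicity. They observed that results on approximation by networks give rates for the $K$-functional, provided that the norms of the networks can be bounded. They then bounded these norms for two particular constructions, one of them due to Mhaskar [4].

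Their proviso suggests a question. Suppose that $f$ is close to some network with $n$ centers, and also close to some function of moderate norm. *Is $f$ close to a single network which has both properties?* Clearly

$$
E(f)_V+\mathcal K(f,\lambda)\le2\,\mathcal K(f,\lambda)_V, \tag{1.3}
$$

and we are asking whether (1.3) can be reversed for $V=\Sigma_n$ or $V=\mathcal H_K^\Lambda$.

The usual way to bound the norm of a network is a Bernstein inequality in terms of the minimal separation of its centers (see [5–7]). For quasi-uniform $\Lambda$, the Jackson and Bernstein inequalities make the $L^2$ projector onto $\mathcal H_K^\Lambda$ bounded on $\mathcal H_K$. This reverses (1.3) for $p=2$, and for other $p$ whenever the projector is also bounded on $L^p$, as in [8]. The recent direct and inverse theorems under coefficient bounds in [9] likewise concern quasi-uniform centers and $p=2$. The analysis of Nyström methods [10] gives a sufficient number of random centers for the square loss, determined by the kernel, the marginal distribution and $\lambda$. For centers adapted to $f$, DeVore and Ron [11] estimated the error of $n$-term approximation on $\mathbb R^d$. Such centers may nearly coincide, however, and a good approximant may then have an arbitrarily large norm.

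The purpose of the present paper is to answer the question on the sphere, for every individual $f$ and all $1\le p\le\infty$, with no assumption of separation. For free centers the answer is affirmative once $n$ is multiplied by a constant. For centers fixed on a covering it depends on the multiplicity. We also show that the constant factor in $n$ is needed, that the analogous statement with offset is false, and that the answer is negative for some zonal kernels.

The method has two sources. The use of Calderón–Zygmund and Whitney decompositions to keep a near-minimizer of a $K$-functional inside a subspace comes from the theory of $K$-closedness (see Bourgain [12] and Kislyakov and Kruglyak [13]). Replacing a kernel translate by nearby translates through local polynomial reproduction, at a slowly varying scale, is the scheme of [11]. We apply such a replacement to the given network itself. The scale is chosen by balancing two local averages, in the spirit of Hedberg [14]: that of the residual of the exact minimizer of (1.1), and that of its dual density.

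Section 2 contains the notations and the statements. The lemmas, including the main construction, are in Section 3, and the theorems are proved in Section 4. The letters $C,c$ denote positive constants which may change from line to line, and $F\sim G$ means $cG\le F\le CG$.

## 2. Notations and Results

### 2.1. Notations

Let $S^q\subset\mathbb R^{q+1}$, $q\ge1$, be the unit sphere, with surface measure $dx$ of total mass $\omega_q$, geodesic distance $d(x,y)$, closed caps $B(x,r)$ and Laplace–Beltrami operator $\Delta$. The norms $\|\cdot\|_p$ refer to $dx$, and $1/p+1/p'=1$.

For a finite signed measure $\sigma$ we write $\sigma(\psi)=\int\psi\,d\sigma$, and $\|\sigma\|$ is its total variation. A function $u$ is identified with the measure $u\,dx$. When $p'=1$, the condition $\|u\|_{p'}\le U$ means that $u$ is a measure with $\|u\|\le U$.

Let $\Pi_N$ be the spherical polynomials of degree at most $N$. Let $Y_l$ be the orthogonal projection onto the spherical harmonics of degree $l$, a space of dimension $d_l^q\sim(l+1)^{q-1}$. Its kernel is $(d_l^q/\omega_q)p_l^{q+1}(xy)$, where $p_l^{q+1}$ is the generalized Legendre polynomial with $p_l^{q+1}(1)=1$ and $xy$ is the inner product. We consider the Mercer kernels

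$$
K(x,y)=\sum_{l=0}^\infty a_l\frac{d_l^q}{\omega_q}p_l^{q+1}(xy),\qquad a_l>0,\quad\sum_l a_ld_l^q<\infty. \tag{2.1}
$$

For a measure $\sigma$, the function $T\sigma(x)=\sigma(K_x)$ belongs to $\mathcal H_K$, and

$$
\|h\|_K^2=\sum_l a_l^{-1}\|Y_lh\|_2^2,\qquad\langle T\sigma,h\rangle_K=\sigma(h),\qquad h\in\mathcal H_K. \tag{2.2}
$$

Thus $\Sigma_n$ consists of the functions $T\nu$ with $\nu$ supported on at most $n$ points.

### 2.2. Main Results

A sequence $\{m_l\}$ is an $L^p$ multiplier if $\|\sum m_lY_lQ\|_p\le C\|Q\|_p$ for all spherical polynomials $Q$. For $\beta>q$, we say that $K$ *has order $\beta$ in $L^p$* if

$$
a_l=m_l\,\bigl(1+l(l+q-1)\bigr)^{-\beta/2}, \tag{2.3}
$$

where both $\{m_l\}$ and $\{1/m_l\}$ are $L^p$ multipliers. For $p=2$ this just says that $a_l\sim(l+1)^{-\beta}$.

The kernels in the theorems of [3] have order $\beta$ in every $L^p$. Indeed, by the Leibniz rule, the class $\mathcal B_S^*$ used there is closed under products and under reciprocals of sequences bounded away from zero. For $S>q$ its members are multipliers, because the Cesàro means of order $S-1$ are bounded (see [15]).

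**Theorem 2.1.** *Let $1\le p\le\infty$, and let $K$ have order $\beta>q$ in $L^p$. There are an integer $A=A(q,\beta)$ and a constant $C=C(K,p)$ with the following property. For every $n\ge1$, $g\in\Sigma_n$ and $\lambda>0$ there is $\tilde g=\sum c_\omega K_\omega\in\Sigma_{An}$ such that*

$$
\|g-\tilde g\|_p+\lambda\|\tilde g\|_K^2\le C\,\mathcal K(g,\lambda),\qquad\sum|c_\omega|\le C/\lambda. \tag{2.4}
$$

*Moreover, for every $f\in L^p(S^q)$,*

$$
C^{-1}\mathcal K(f,\lambda)_{\Sigma_{An}}\le E(f)_{\Sigma_n}+\mathcal K(f,\lambda)\le2\,\mathcal K(f,\lambda)_{\Sigma_n}. \tag{2.5}
$$

**Corollary 2.2.** *Under the conditions of Theorem 2.1 the following hold.*

(i) *For every $g\in\Sigma_n$ and $h\in\mathcal H_K$ there is $\tilde g\in\Sigma_{An}$ with*

$$
\|g-\tilde g\|_p\le C\|g-h\|_p,\qquad\|\tilde g\|_K\le C\|h\|_K. \tag{2.6}
$$

(ii) *Let $\theta,\alpha>0$ and $n(\lambda)=\lceil\lambda^{-\theta/\alpha}\rceil$. Then $\mathcal K(f,\lambda)_{\Sigma_{n(\lambda)}}=O(\lambda^\theta)$ as $\lambda\to0$ if and only if $\mathcal K(f,\lambda)=O(\lambda^\theta)$ and $E(f)_{\Sigma_n}=O(n^{-\alpha})$.*

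(iii) *With offset,*

$$
C^{-1}\overline{\mathcal K}(f,\lambda)_{\Sigma_{An}}\le\inf_{b\in\mathbb R}\bigl(E(f-b)_{\Sigma_n}+\mathcal K(f-b,\lambda)\bigr)\le2\,\overline{\mathcal K}(f,\lambda)_{\Sigma_n}. \tag{2.7}
$$

Hence any estimate for $n$-term approximation, however large the coefficients in its proof, is also achieved by networks whose norm is as small as the unrestricted $K$-functional permits, up to constants.

We turn to fixed centers. Let $r>0$, $\kappa\ge1$, and let $a\ge1$ be an integer. A finite set $\Lambda$ is an *$(r,a)$-covering with ratio $\kappa$* if

$$
S^q=\bigcup_{\omega\in\Lambda}B(\omega,\kappa r),\qquad\max_{\omega\in\Lambda}\#\bigl(\Lambda\cap B(\omega,r)\bigr)\le a. \tag{2.8}
$$

The coverings of [3] are those with $\kappa=1$. The quasi-uniform sets are those with $a=1$.

**Theorem 2.3.** *Let $K$, $p$, $\beta$ be as in Theorem 2.1.*

(i) *If $a<1+(\beta-q)/2$, there is $C=C(K,p,a,\kappa)$ such that*

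$$
\mathcal K(f,\lambda)_{\mathcal H_K^\Lambda}\le C\left(E(f)_{\mathcal H_K^\Lambda}+\mathcal K(f,\lambda)\right) \tag{2.9}
$$

*for all $r>0$, all $(r,a)$-coverings $\Lambda$ with ratio $\kappa$, all $f\in L^p(S^q)$ and all $\lambda>0$.*

(ii) *Suppose that $\lceil(\beta-q)/2\rceil<\beta-q/p'$. If $a\ge1+(\beta-q)/2$, then for each fixed $r>0$ there is no constant $C$ for which (2.9) holds for all $f$, $\lambda$ and all $(r,a)$-coverings with ratio $1$.*

The supposition in (ii) holds for every $p$ if $\beta\ge q+2$, and for every $\beta>q$ if $q\ge2$ and $p\le2$. In these cases the condition in (i) is necessary and sufficient. We do not decide its necessity when the supposition fails.

The last theorem excludes three natural improvements of Theorem 2.1.

**Theorem 2.4.** (i) *Under the conditions of Theorem 2.1, if $\beta>q+6$, then (2.5) is false with $A=1$, whatever $C$ is.*

(ii) *For any kernel (2.1) and any $p$, there are no constants $A,C$ such that, for all $f,n,\lambda$,*

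$$
\overline{\mathcal K}(f,\lambda)_{\Sigma_{An}}\le C\left(\inf_bE(f-b)_{\Sigma_n}+\overline{\mathcal K}(f,\lambda)\right). \tag{2.10}
$$

(iii) *There is a kernel (2.1) with nonincreasing coefficients $a_l\le2^{-l}$ for which (2.5) with $p=2$ is false, whatever $A$ and $C$ are.*

## 3. Some Lemmas

In this section $m_l=1$ in (2.3). Then $T$ is the inverse of $D=(1-\Delta)^{\beta/2}$, so that

$$
\sigma(\psi)=\int_{S^q}T\sigma\cdot D\psi\,dx,\qquad\psi\in C^\infty(S^q). \tag{3.1}
$$

Let $k$ be the least even integer with $k\ge2\beta$. Denote covariant derivatives by $\nabla$. For a cap $B=B(z,t)$ with $t\le1$, put

$$
|\psi|_m(y)=\max_{0\le j\le m}|\nabla^j\psi(y)|,\qquad\|\psi\|_{m,B}=\max_{0\le j\le m}t^j\sup_B|\nabla^j\psi|.
$$

The *local coordinates* on $B$ are given by the orthogonal projection onto the tangent space at $z$, divided by $\sin t$. They map $B$ onto the unit ball of $\mathbb R^q$, and $\|\psi\|_{m,B}$ is uniformly equivalent to the $C^m$ norm in these coordinates.

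The first lemma is the standard heat kernel estimate. For $s\le1$ it follows from the short-time expansion. For $s\ge1$ it holds because all derivatives are $O(e^{-s^2})$.

**Lemma 3.1** (see [16, Chapter 2]). *Let $W_s(x,y)$ be the kernel of $e^{-s^2(1-\Delta)}$. For every integer $m\ge0$ and every $N\ge0$,*

$$
|\nabla^jW_s(x,y)|\le C_{m,N}\,s^{-q-m}\left(1+\frac{d(x,y)}s\right)^{-N},\qquad0\le j\le m,\ s>0, \tag{3.2}
$$

*where the derivatives may be taken in both variables.*

With $c_\beta=2/\Gamma(\beta/2)$, we split $K=G_t+R_t$, where

$$
G_t=c_\beta\int_0^ts^{\beta-1}W_s\,ds,\qquad R_t=c_\beta\int_t^\infty s^{\beta-1}W_s\,ds.
$$

The kernel $R_t$ is smooth, and $G_t$ is smooth off the diagonal. Integrating (3.2) and writing $d=d(x,y)$, we obtain for every $N$

$$
|\nabla^jR_t(x,y)|\le C(t+d)^{\beta-q-m}\qquad\text{if }j\le m\text{ and }m>\beta-q, \tag{3.3}
$$

$$
|\nabla^jG_t(x,y)|\le Ct^{\beta-q-j}(1+d/t)^{-N}\qquad\text{if }j<\beta-q\text{ or }d\ge t. \tag{3.4}
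$$

Local averages of a function or measure will be taken by means of

$$
P_t(x,y)=\frac{t^\beta}{(t+d(x,y))^{q+\beta}},\qquad P_t\sigma(x)=\int P_t(x,y)\,d|\sigma|(y).
$$

Note that $\int P_t(x,y)\,dy\le C$, and that $P_{ct}\le c^{-q}P_t$ for $0<c\le1$.

**Lemma 3.2.** *Let $z\in S^q$, $t>0$ and $N=q+\beta+1$. If $\psi$ is smooth and*

$$
|\psi(y)|+t^k\bigl|(1-\Delta)^{k/2}\psi(y)\bigr|\le\bigl(1+d(z,y)/t\bigr)^{-N}, \tag{3.5}
$$

*then $|D\psi|\le Ct^{q-\beta}P_t(z,\cdot)$. Moreover, $|DR_t(z,\cdot)|\le CP_t(z,\cdot)$.*

*Proof.* By the spectral theorem,

$$
D\psi=c\int_0^\infty s^{k-\beta-1}\psi_s\,ds,\qquad\psi_s=(1-\Delta)^{k/2}e^{-s^2(1-\Delta)}\psi.
$$

The convolution of $s^{-q}(1+d/s)^{-N}$ with $t^{-q}(1+d/t)^{-N}$ is at most $Cv^{-q}(1+d/v)^{-N}$, where $v=\max(s,t)$. Let the derivatives fall on $\psi$ if $s\le t$, and on $W_s$ if $s>t$. With $d=d(z,y)$, this gives

$$
|D\psi(y)|\le Ct^{-\beta}(1+d/t)^{-N}+Ct^q\int_t^\infty s^{-q-\beta-1}(1+d/s)^{-N}ds\le Ct^q(t+d)^{-q-\beta},
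$$

which is the first assertion.

By (3.2), this applies with $t=s$ to a constant multiple of $s^qW_s(z,\cdot)$. Hence $|DW_s(z,\cdot)|\le C(s+d)^{-q-\beta}$, and integration gives $|DR_t(z,\cdot)|\le Ct^{-q}$. Since $DK_z$ is the point mass at $z$, away from $z$ we also have

$$
|DR_t(z,\cdot)|=c_\beta\left|\int_0^ts^{\beta-1}DW_s(z,\cdot)\,ds\right|\le Ct^\beta d^{-q-\beta}.
$$

These two bounds prove the second assertion. □

In particular, let $\psi$ be smooth and supported in $B=B(z,t)$, $t\le1$. Then (3.1) and the identity $\|\psi\|_K^2=\int\psi\,D\psi\,dx$ give

$$
|\sigma(\psi)|\le Ct^{q-\beta}P_t(T\sigma)(z)\,\|\psi\|_{k,B},\qquad\|\psi\|_K\le Ct^{(q-\beta)/2}\|\psi\|_{k,B}. \tag{3.6}
$$

The next lemma collects two facts on local interpolation.

**Lemma 3.3.** *There is $c_0=c_0(q,k)>0$ such that the following hold for every cap $B=B(z,t)$ with $t\le1$.*

(i) *Suppose that every point of $S^q$ is within $c_0t$ of a point of a set $\Xi$. Then there are $\binom{k-1+q}{q}$ nodes $\omega\in\Xi\cap B$ and smooth functions $\ell_\omega$ with $\|\ell_\omega\|_{k,B}\le C$ such that $J\psi=\sum\psi(\omega)\ell_\omega$ satisfies*

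$$
\|\psi-J\psi\|_{k,B}\le Ct^k\sup_B|\psi|_k,\qquad\psi\in C^k(B). \tag{3.7}
$$

(ii) *Let $c_1>0$, and let $Z\subset B$ satisfy $\#(Z\cap B(\omega,c_1t))\le a$ for all $\omega\in Z$. Then every $\psi\in C^{a-1}(B)$ agrees on $Z$ with a smooth function $\psi^*$ such that $\|\psi^*\|_{k,B}\le C_{a,c_1}\|\psi\|_{a-1,B}$.*

*Proof.* We work in the local coordinates.

(i) In the ball of radius $1/2$, fix a set which is unisolvent for the polynomials of degree less than $k$. All sufficiently small perturbations of it are unisolvent and have uniformly bounded Lagrange polynomials. If $c_0$ is small, one such perturbation lies in $\Xi$. The corresponding operator $J$ reproduces the Taylor polynomial of $\psi$ of degree $k-1$, and (3.7) follows.

(ii) Join two points of $Z$ if their distance is at most $c_1t/a$. A connected set of $a+1$ points would contradict the hypothesis. So each component has the form $\{v_0,\dots,v_m\}$ with $m\le a-1$. On it $\psi$ is interpolated by the Kergin polynomial (see [17])

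$$
\sum_{l=0}^m\int\psi^{(l)}(s_0v_0+\dots+s_lv_l)(v-v_0,\dots,v-v_{l-1})\,ds_1\cdots ds_l.
$$

Here $\psi^{(l)}$ is the $l$th total derivative, and the integral is over $s_i\ge0$, $\sum s_i=1$. The coefficients of this polynomial are at most $C\|\psi\|_{a-1,B}$. Distinct components are more than $c_1t/a$ apart. We may therefore patch the polynomials together by cutoff functions which have disjoint supports and bounded norms $\|\cdot\|_{k,B}$. □

We also need the usual optimality condition for (1.1).

**Lemma 3.4.** *The infimum $\mathcal K(g,\lambda)$ is attained at a function $h=Tu$ with $\|u\|_{p'}\le1/(2\lambda)$.*

*Proof.* The functional is continuous, convex and coercive on $\mathcal H_K$, so it has a minimizer $h$. Comparing $h$ with $h-sv$ and letting $s\downarrow0$, we get $2\lambda\langle h,v\rangle_K\le\|v\|_p$ for all $v\in\mathcal H_K$. Apply the Hahn–Banach theorem in $L^p$, or in $C(S^q)$ if $p=\infty$. It gives $u$ with $\|u\|_{p'}\le1/(2\lambda)$ and $\langle h,v\rangle_K=u(v)$. Now take $v=K_x$. □

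The following lemma selects the scale at which the centers will be moved.

**Lemma 3.5.** *Let $0<\varepsilon\le U$, $\|e\|_p\le\varepsilon$ and $\|u\|_{p'}\le U$. There is a function $\rho:S^q\to(0,1/10]$, with Lipschitz constant at most $1/10$, such that*

$$
b(x):=P_{\rho(x)}e(x)+\rho(x)^\beta P_{\rho(x)}u(x)
$$

*satisfies*

$$
\|b\|_p\le C\varepsilon,\qquad\|\rho^{-\beta}b\|_{p'}\le CU. \tag{3.8}
$$

*If $p>2$, then in addition*

$$
\sup_y\int_{S^q}P_{\rho(x)}(x,y)\,dx\le C. \tag{3.9}
$$

*Proof.* Put $\eta=\varepsilon/U\le1$ and $\gamma=1/p-1/p'\in[-1,1]$. Let $\mu$ be the measure $1+|e/\varepsilon|^p+|u/U|^{p'}$, where a term with infinite exponent is omitted. Then $\|\mu\|\le C$, and by Hölder's inequality

$$
P_te\le C\varepsilon(P_t\mu)^{1/p},\qquad P_tu\le CU(P_t\mu)^{1/p'}. \tag{3.10}
$$

We shall find a positive function $\tau\le C$, with Lipschitz constant at most $C$, such that

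$$
w(x):=P_{\tau(x)}\mu(x)\quad\text{satisfies}\quad\tau^\beta=\eta w^\gamma,\qquad\int w\,dx\le C. \tag{3.11}
$$

Then $\rho=c\tau$, with $c$ small, satisfies (3.8). Indeed, (3.10) and (3.11) give $b\le C\varepsilon w^{1/p}$ and $\rho^{-\beta}b\le CUw^{1/p'}$.

Write $I(x,t)=\int(t+d(x,y))^{-q-\beta}d\mu(y)$. Since $\mu\ge dx$, we have $I\ge ct^{-\beta}$ for $t\le1$, and $I\sim t^{-q-\beta}$ for $t\ge1$. The equation in (3.11) says that $t=\tau(x)$ solves

$$
t^{\beta(1-\gamma)}=\eta\,I(x,t)^\gamma. \tag{3.12}
$$

*Case $p=2$.* Here $\tau=\eta^{1/\beta}$, and $\int w\,dx\le C$ by Fubini's theorem.

*Case $p<2$.* The left side of (3.12) is nondecreasing in $t$, and the right side decreases strictly from $\infty$ to $0$. So there is a unique solution, and $\tau\le C$ by the estimate of $I$ for $t\ge1$. Since $I(x',t+d(x,x'))\le I(x,t)$, we have $\tau(x')\le\tau(x)+d(x,x')$.

To bound $\int w\,dx$, note that

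$$
w(x)\le C\sum_{j\ge0}2^{-j\beta}\bigl(2^j\tau(x)\bigr)^{-q}\mu\bigl(B(x,2^j\tau(x))\bigr).
$$

Hence, if $c$ is small, the sphere is covered by the sets

$$
X_j=\left\{x:\ \mu\bigl(B(x,2^j\tau(x))\bigr)\ge c\,2^{j\beta/2}\bigl(2^j\tau(x)\bigr)^qw(x)\right\},\qquad j\ge0.
$$

Fix $j$. Vitali's lemma gives disjoint caps $B(x_i,2^j\tau(x_i))$ with $x_i\in X_j$ such that every $x\in X_j$ satisfies, for some $i$,

$$
\tau(x)\le2\tau(x_i),\qquad d(x,x_i)\le3\cdot2^j\tau(x_i).
$$

For this $i$ we have $w(x)\le2^{\beta/\gamma}w(x_i)$, because $w=(\tau^\beta/\eta)^{1/\gamma}$. Therefore

$$
\int_{X_j}w\,dx\le C\sum_i\bigl(2^j\tau(x_i)\bigr)^qw(x_i)\le C2^{-j\beta/2}\|\mu\|.
$$

Summation over $j$ proves (3.11).

*Case $p>2$.* Now (3.12) reads $t^LI(x,t)=\eta^{1/|\gamma|}$, where $L=\beta+\beta/|\gamma|\ge2\beta>q+\beta$. The function $t^{q+\beta}I(x,t)$ is positive, bounded and nondecreasing in $t$. So again there is a unique solution, and $\tau\le C$.

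Let $t=\tau(y)\le t'=\tau(x)$ and $d=d(x,y)$. The triangle inequality gives $I(x,t')\ge((t'+d)/t)^{-q-\beta}I(y,t)$. Consequently, with $\vartheta=(q+\beta)/(2\beta)<1$,

$$
\frac{t'}t\le\left(\frac{t'+d}t\right)^{\vartheta}\le1+\vartheta\,\frac{t'+d-t}t.
$$

Comparing the outer terms, we see that $\tau$ has Lipschitz constant at most $\vartheta/(1-\vartheta)$. Thus $\tau(x)+d\sim\tau(y)+d$. The first inequality then gives $\tau(x)\le C\tau(y)(1+d/\tau(y))^\vartheta$, and this bound is trivial when $\tau(x)<\tau(y)$. It follows that, for all $x,y$,

$$
P_{\tau(x)}(x,y)\le C\tau(y)^{-q}\bigl(1+d/\tau(y)\bigr)^{-q-(1-\vartheta)\beta}.
$$

The integral of the right side over $x$ is bounded. This proves (3.9) and, by Fubini's theorem, (3.11). □

We come to the main construction.

**Lemma 3.6.** *Let $\nu$ be a measure on a finite set $\Lambda$. Suppose that $\|u\|_{p'}\le U$ and $\|T(\nu-u)\|_p\le\varepsilon$, where $\varepsilon,U>0$.*

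(i) *There is a measure $\tilde\nu$, supported on at most $A(q,\beta)\,\#\Lambda$ points, such that $\|\tilde\nu\|\le CU$ and*

$$
\|T(\tilde\nu-u)\|_p\le C\varepsilon,\qquad\|T(\tilde\nu-u)\|_K^2\le C\varepsilon U. \tag{3.13}
$$

(ii) *If $\Lambda$ is an $(r,a)$-covering with ratio $\kappa$ and $2(a-1)<\beta-q$, then (3.13) holds for some measure supported on $\Lambda$, with $C$ depending also on $a$ and $\kappa$.*

*Proof.* If $\varepsilon>U$, the zero measure will do, since $\|Tu\|_p+\|Tu\|_K\le CU$. Assume that $\varepsilon\le U$, and take $\rho$ and $b$ from Lemma 3.5 with $e=T(\nu-u)$.

*Step 1: a partition of unity.* Choose a maximal disjoint family of caps $B(z_i,\rho_i/8)$, where $\rho_i=\rho(z_i)$. The family is finite, and the caps $B(z_i,\rho_i/2)$ cover $S^q$. On $B_i=B(z_i,\rho_i)$ we have $0.9\rho_i\le\rho\le1.1\rho_i$, so the overlap of the $B_i$ is bounded in terms of $q$. Hence there is a smooth partition of unity $\{\theta_i\}$ with $\operatorname{supp}\theta_i\subset B_i$ and $\|\theta_i\|_{k,B_i}\le C$. Put

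$$
b_i=b(z_i),\qquad\mu_i=\rho_i^{q-\beta}b_i,\qquad\Phi_i(x)=\left(1+\frac{d(x,z_i)}{\rho_i}\right)^{-q-\beta},\qquad F=\sum_ib_i\Phi_i.
$$

The Lipschitz condition gives

$$
\rho(x)+d(x,y)\sim\rho(y)+d(x,y)\sim\rho_i+d(x,z_i),\qquad x\in S^q,\ y\in B_i. \tag{3.14}
$$

In particular, $b\sim b_i$ and $F\sim F(z_i)$ on $B_i$. We claim that

$$
\|F\|_p\le C\varepsilon,\qquad\sum_i\mu_i\le CU,\qquad\sum_i\mu_i\sup_{B_i}F\le C\varepsilon U. \tag{3.15}
$$

If $p<\infty$, the Hardy–Littlewood maximal operator $M$ is bounded on $L^{p'}$. For $v\ge0$ we have $\int\Phi_iv\le C\int_{B_i}Mv$, and so

$$
\int Fv\le C\int b\,Mv\le C\varepsilon\|v\|_{p'}.
$$

If $p=\infty$, then $F(y)\le C\varepsilon\int P_{\rho(x)}(x,y)\,dx\le C\varepsilon$ by (3.9). This proves the first bound. The two sums in (3.15) are at most $C\int\rho^{-\beta}b$ and $C\int\rho^{-\beta}bF$, respectively. So the other bounds follow from (3.8) and Hölder's inequality.

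*Step 2: the new measure.* We have $|u|(B_i)\le C\rho_i^qP_{\rho_i}u(z_i)\le C\mu_i$. Combining this with (3.6) for $\sigma=\nu-u$, we get

$$
|\nu(\theta_i\psi)|\le C\mu_i\|\psi\|_{k,B_i}\qquad\text{for smooth }\psi. \tag{3.16}
$$

Let $J_i$ be an operator from Lemma 3.3(i) for the cap $B_i$; one may take $\Xi=S^q$. Define

$$
\tilde\nu_i(\psi)=\nu(\theta_iJ_i\psi),\qquad\tilde\nu=\sum_i\tilde\nu_i,\qquad\sigma_i=\theta_i\nu-\tilde\nu_i.
$$

The measure $\tilde\nu_i$ is supported on the nodes of $J_i$, and it vanishes unless $B_i$ meets $\Lambda$. By the bounded overlap, $\tilde\nu$ has at most $A(q,\beta)\,\#\Lambda$ atoms. By (3.16) and (3.7),

$$
\|\tilde\nu_i\|\le C\mu_i,\qquad|\sigma_i(\psi)|\le C\mu_i\rho_i^k\sup_{B_i}|\psi|_k\quad\text{for smooth }\psi. \tag{3.17}
$$

Thus $\|\tilde\nu\|\le CU$.

*Step 3: a pointwise estimate.* We show that

$$
|T(\tilde\nu-u)(x)|\le CF(x),\qquad x\in S^q. \tag{3.18}
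$$

Fix $x$ and put $t=\rho(x)$. Let $\chi$ be smooth, with $\chi=0$ on $B(x,t)$, $\chi=1$ outside $B(x,2t)$ and $|\nabla^j\chi|\le Ct^{-j}$ for $j\le k$. The function $\Psi=R_t(x,\cdot)+\chi G_t(x,\cdot)$ is smooth, and

$$
T(\tilde\nu-u)(x)=(\tilde\nu-u)(K_x-\Psi)-\sum_i\sigma_i(\Psi)+(\nu-u)(\Psi). \tag{3.19}
$$

The function $K_x-\Psi$ is supported in $B(x,2t)$, and it is bounded by $Ct^{\beta-q}$ in view of (3.4). If $B_i$ meets this cap, then $\rho_i\sim t$ and $\Phi_i(x)\sim1$. Since $\|\tilde\nu_i\|+|u|(B_i)\le C\mu_i$, the first term of (3.19) is at most $CF(x)$ in absolute value.

By (3.3) and (3.4), $|\Psi|_k(y)\le C(t+d(x,y))^{\beta-q-k}$. So (3.14), (3.17) and $k\ge2\beta$ give

$$
|\sigma_i(\Psi)|\le Cb_i\bigl(1+d(x,z_i)/\rho_i\bigr)^{\beta-q-k}\le Cb_i\Phi_i(x).
$$

Finally, by (3.4), a constant multiple of $t^{q-\beta}\chi G_t(x,\cdot)$ satisfies (3.5) with $z=x$. The two assertions of Lemma 3.2 therefore yield $|D\Psi|\le CP_t(x,\cdot)$. By (3.1),

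$$
|(\nu-u)(\Psi)|\le CP_te(x)\le Cb(x)\le CF(x).
$$

This proves (3.18).

The first bound in (3.13) now follows from (3.15). For the second, (2.2) gives

$$
\|T(\tilde\nu-u)\|_K^2=(\tilde\nu-u)\bigl(T(\tilde\nu-u)\bigr)\le C\sum_i\mu_i\sup_{B_i}F\le C\varepsilon U.
$$

Thus (i) holds.

*Step 4: fixed centers.* Call an index $i$ large if $c_0\rho_i\ge\kappa r$, and small otherwise. For large $i$ we take $\Xi=\Lambda$ in Step 2. Let $\sigma^*$ be the sum of the $\sigma_i$ over the small indices. Then

$$
\tilde\nu+\sigma^*=\sum_{i\text{ large}}\tilde\nu_i+\sum_{i\text{ small}}\theta_i\nu
$$

is supported on $\Lambda$. It remains to show that $\|T\sigma^*\|_p\le C\varepsilon$ and $\|T\sigma^*\|_K^2\le C\varepsilon U$.

For small $i$, Lemma 3.3(ii) applies to $Z=\Lambda\cap B_i$ with $c_1=c_0/\kappa$. Since $\nu(\theta_i\psi)=\nu(\theta_i\psi^*)$, we obtain from (3.16) and (3.17)

$$
|\sigma_i(\psi)|\le C\mu_i\|\psi\|_{a-1,B_i},\qquad\psi\in C^{a-1}(B_i). \tag{3.20}
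$$

Let $0\le m\le a-1$, and differentiate the identity $T\sigma_i(x)=\sigma_i(G_{\rho_i}(x,\cdot))+\sigma_i(R_{\rho_i}(x,\cdot))$ $m$ times in $x$. To the first term apply (3.20) and (3.4), which is allowed because $m+a-1<\beta-q$. To the second apply (3.17), and (3.3) with $k+m$ derivatives. The result is

$$
|\nabla^mT\sigma_i(x)|\le Cb_i\Phi_i(x)\bigl(\rho_i+d(x,z_i)\bigr)^{-m}\le Cb_i\Phi_i(x)\rho(x)^{-m}.
$$

Hence $|T\sigma^*|\le CF$, and $\|T\sigma^*\|_{a-1,B_i}\le C\sup_{B_i}F$ for every $i$. By (3.15) and (3.20), we conclude that $\|T\sigma^*\|_p\le C\varepsilon$ and

$$
\|T\sigma^*\|_K^2=\sum_{i\text{ small}}\sigma_i(T\sigma^*)\le C\sum_i\mu_i\sup_{B_i}F\le C\varepsilon U.\qquad\square
$$

The last lemma provides test networks for the negative results. Let $\xi(x)=x_1$ be the first coordinate, $y(v)=(v,0,\dots,0,\sqrt{1-v^2})$ and $z=y(0)$. For an integer $j\ge1$ and $0<t\le1/(2j)$, let $\nu_t(\psi)$ be the divided difference of $\psi\circ y$ at $0,t,\dots,jt$. This measure has $j+1$ atoms, and

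$$
\nu_t(\xi^j)=1,\qquad\nu_t(\xi^i)=O(t)\quad\text{for }0\le i\le j+2,\ i\ne j. \tag{3.21}
$$

**Lemma 3.7.** *Suppose that $\zeta:=\beta-q/p'-j>0$. Let $m$ be an integer with $m\ge2j$ and $m>\beta-q$. For $0<\rho\le1$ there is $h\in\mathcal H_K$ such that*

$$
\|T\nu_t-h\|_p\le C\rho^\zeta,\qquad\|h\|_K^2\le C\rho^{\beta-q-m},
$$

*where $C$ is independent of $t$ and $\rho$.*

*Proof.* Put $h(x)=\nu_t(R_\rho(x,\cdot))$. The number $j!\,\nu_t(\psi)$ is an average of $(\psi\circ y)^{(j)}$ over $[0,jt]$. So (3.2) and Minkowski's inequality give

$$
\|T\nu_t-h\|_p\le C\int_0^\rho s^{\beta-1-j-q/p'}ds\le C\rho^\zeta.
$$

The coefficients of $R_\rho$ in the expansion (2.1) lie between $0$ and $a_l$. Hence $\|h\|_K^2\le\iint R_\rho\,d\nu_t\,d\nu_t$ by (2.2), and (3.3) gives the second bound. □

## 4. Proof of the Main Results

We begin with two remarks.

First, let $K^0$ be the kernel with $m_l=1$, and let $K$ satisfy (2.3). Multipliers are bounded sequences, so $m_l\sim1$. The operator $\sum m_lY_l$ maps $\mathcal H_{K^0}$ onto $\mathcal H_K$ and sends $K^0_\omega$ to $K_\omega$. It preserves both the Hilbert norm and the $L^p$ norm up to constants. Hence, to prove or disprove (2.4) or (2.6), *we may assume that $K=K^0$*.

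Second, let $V$ contain $0$ and $g$, and suppose that $\mathcal K(g,\lambda)_V\le C\mathcal K(g,\lambda)$ for all $\lambda$. Then *for every $h\in\mathcal H_K$ some $\tilde g\in V$ satisfies (2.6)*, with a constant depending only on $C$. This is trivial if $h=0$ or $h=g$. Otherwise take $\lambda=\|g-h\|_p/\|h\|_K^2$, for which $\mathcal K(g,\lambda)\le2\|g-h\|_p$.

*Proof of Theorem 2.1.* Let $g=T\nu\ne0$, and let $h=Tu$ be the minimizer from Lemma 3.4. Apply Lemma 3.6(i) with $\varepsilon=\mathcal K(g,\lambda)>0$ and $U=1/\lambda$, and put $\tilde g=T\tilde\nu$. Then $\|\tilde\nu\|\le C/\lambda$, and

$$
\|g-\tilde g\|_p+\lambda\|\tilde g\|_K^2\le\|g-h\|_p+2\lambda\|h\|_K^2+\|h-\tilde g\|_p+2\lambda\|h-\tilde g\|_K^2\le C\varepsilon.
$$

This is (2.4). For $f\in L^p$ and any $g\in\Sigma_n$, it gives

$$
\mathcal K(f,\lambda)_{\Sigma_{An}}\le\|f-g\|_p+C\mathcal K(g,\lambda)\le(1+C)\|f-g\|_p+C\mathcal K(f,\lambda).
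$$

Taking the infimum over $g$ and recalling (1.3), we obtain (2.5). □

*Proof of Corollary 2.2.* Part (i) follows from the second remark. For sufficiency in (ii), use the left inequality of (2.5) with $n=\lfloor n(\lambda)/A\rfloor$. For necessity, use the right inequality, taking $\lambda=n^{-\alpha/\theta}$ to estimate $E(f)_{\Sigma_n}$. For (iii), apply (2.5) to $f-b$ and take the infimum over $b$. □

*Proof of Theorem 2.3.* (i) Repeat the proof of Theorem 2.1 with Lemma 3.6(ii) in place of Lemma 3.6(i).

(ii) Put $j=\lceil(\beta-q)/2\rceil$, so that $j+1\le a$ and $\zeta=\beta-q/p'-j>0$. Let $\Lambda_0$ be a maximal set which contains $z$ and whose mutual distances exceed $r$. For small $t$, the set $\Lambda_t=\Lambda_0\cup\operatorname{supp}\nu_t$ is an $(r,a)$-covering with ratio $1$.

Suppose that (2.9) holds uniformly for these sets. By the second remark and Lemma 3.7, for each $\rho\in(0,1]$ there are measures $\tilde\nu_t$ on $\Lambda_t$ such that

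$$
\|T(\nu_t-\tilde\nu_t)\|_p\le C\rho^\zeta,\qquad\|T\tilde\nu_t\|_K\le C_\rho, \tag{4.1}
$$

with constants independent of $t$.

For $0<s\le s_0:=\min(r,1)$, let $\chi_s$ be smooth, supported in $B(z,s)$ and equal to $1$ near $z$, with $\|\chi_s\|_{k,B(z,s)}\le C$. Put $\psi_s=\xi^j\chi_s$. For small $t$ we have $\nu_t(\psi_{s_0})=1$. By (3.1) and (4.1), we can therefore fix $\rho$ so that $\tilde\nu_t(\psi_{s_0})\ge1/2$ for all small $t$.

By (3.6), $\|\psi_s\|_K\le Cs^{j-(\beta-q)/2}\le C$. Also $\psi_s\to0$ uniformly as $s\to0$. Hence $\psi_s\to0$ weakly in $\mathcal H_K$. By Mazur's theorem, some finite convex combination $\psi$ of the $\psi_s$ has $\|\psi\|_K<1/(2C_\rho)$. For small $t$, the functions $\psi$ and $\psi_{s_0}$ agree on $\Lambda_t$. Thus

$$
\tfrac12\le\tilde\nu_t(\psi)\le\|T\tilde\nu_t\|_K\|\psi\|_K<\tfrac12,
$$

a contradiction. □

*Proof of Theorem 2.4.* (i) Since $\beta>q+6$, there is an integer $j$ with

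$$
\alpha:=j-(\beta-q)/2>0,\qquad\zeta=\beta-q/p'-j>2.
$$

Suppose that (2.5) holds with $A=1$. Let $\rho$ be small and put $t=\rho^\zeta$. The second remark and Lemma 3.7 with $m=2j$ give a measure $\tilde\nu$ on points $y_0,\dots,y_j$ such that

$$
\|T(\nu_t-\tilde\nu)\|_p\le Ct,\qquad\|T\tilde\nu\|_K\le C\rho^{-\alpha}.
$$

By (3.1) and (3.21), $\tilde\nu(\xi^j)=1+O(t)$, and $\tilde\nu(\xi^i)=O(t)$ for the other $i\le j+2$. Write

$$
\Omega=\prod_{i=0}^j\bigl(\xi-\xi(y_i)\bigr)=\xi^{j+1}-e_1\xi^j+e_2\xi^{j-1}-\cdots.
$$

The coefficients are bounded, and $\tilde\nu(\Omega)=\tilde\nu(\xi\Omega)=0$. Hence $e_1=O(t)$ and $e_2=O(t)$, so that

$$
\sum_i\xi(y_i)^2=e_1^2-2e_2=O(t).
$$

Put $s=t^{1/2}$. Let $\chi_i$ be smooth and supported in $B(y_i,s)$, with $\chi_i(y_i)=1$ and $\|\chi_i\|_{k,B(y_i,s)}\le C$. The function

$$
\psi=\xi^j\Bigl(1-\prod_i(1-\chi_i)\Bigr)=\sum_i\xi^j\chi_i\prod_{i'<i}(1-\chi_{i'})
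$$

equals $\xi^j$ on the support of $\tilde\nu$. Since $|\xi|\le Cs$ on each $B(y_i,s)$, (3.6) gives $\|\psi\|_K\le Cs^\alpha$. Therefore

$$
1+O(t)=\tilde\nu(\psi)\le C\rho^{-\alpha}s^\alpha=C\rho^{\alpha(\zeta/2-1)},
$$

which is impossible as $\rho\to0$.

(ii) We first check that $E(1)_{\Sigma_N}>0$ for every $N$. Let $\nu$ be supported on at most $N$ points $\omega$, and put $Q(x)=\prod_\omega(1-x\omega)\ge0$. Then $Q=T\Omega$ with $\Omega\in\Pi_N$, and $\|\Omega\|_{p'}\le C_N\|Q\|_1$ because $\Pi_N$ has finite dimension. As $\nu(Q)=0$, we have $\int(1-T\nu)\Omega\,dx=\|Q\|_1/a_0$. Hence $\|1-T\nu\|_p\ge1/(a_0C_N)$.

Since $1\in\mathcal H_K$, there are $g_n\in\Sigma_n$ with $0<\varepsilon_n:=\|g_n-1\|_K^2\to0$. For $f=g_n$, the right side of (2.10) is at most $C\lambda\varepsilon_n$. If (2.10) held, then for each $\lambda$ there would be $\tilde g\in\Sigma_{An}$ and $b\in\mathbb R$ with

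$$
\|g_n-\tilde g-b\|_p+\lambda\|\tilde g\|_K^2\le2C\lambda\varepsilon_n.
$$

Fix $n$ and let $\lambda\to0$. The first term is at least $|b|E(1)_{\Sigma_{(A+1)n}}$, so $b\to0$ and $\tilde g\to g_n$ in $L^p$. But $\|\tilde g\|_p\le C\|\tilde g\|_K\le C\varepsilon_n^{1/2}$. Thus $\|g_n\|_p\le C\varepsilon_n^{1/2}$, which contradicts $g_n\to1$.

(iii) Put $a_0=1$. We define the remaining coefficients in blocks. At step $i\ge1$, suppose that $a_l$ has been chosen for $l<N$. Take a spherical harmonic $Y$ of degree $N$ with $\|Y\|_2=1$, and a finitely supported measure $\nu$ with $\nu(Q)=\int QY\,dx$ for $Q\in\Pi_N$. Let $n$ be the number of its atoms, and let $m=in$. For a large integer $L$, set

$$
a_N=\varepsilon L^{3q/4},\qquad a_l=\varepsilon\quad(N<l\le N+mL),
$$

and require that $a_l\le\varepsilon2^{-l}$ for all later $l$. The number $\varepsilon>0$ is chosen after $L$, so small that the new coefficients satisfy $a_l\le2^{-l}$ and the requirements of the earlier steps. The resulting sequence is nonincreasing. Below, $C_i$ and $c_i$ are independent of $L$ and $\varepsilon$.

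Let $g=T\nu\in\Sigma_n$ and $h=a_NY$. Since $\|Y_l\nu\|_2^2\le\|\nu\|^2d_l^q/\omega_q$, we have

$$
\|h\|_K^2=a_N,\qquad\|g-h\|_2\le C_i\varepsilon L^{q/2}=C_ia_NL^{-q/4}.
$$

Suppose that $\tilde g=T\tilde\nu\in\Sigma_m$ and $\|g-\tilde g\|_2\le i\|g-h\|_2$. If $L$ is large, then $\|h-\tilde g\|_2\le a_N/2$, and hence $\tilde\nu(Y)\ge1/2$.

For each atom $\omega$ of $\tilde\nu$, let $v_\omega$ be the $L^2$ reproducing kernel of $\Pi_L$ at $\omega$, normalized by $v_\omega(\omega)=1$. Then $|v_\omega|\le1$ and $\|v_\omega\|_2^2\le CL^{-q}$. The polynomial $\psi=Y\bigl(1-\prod_\omega(1-v_\omega)\bigr)$ has degree at most $N+mL$ and equals $Y$ at the atoms. By (2.2),

$$
\|\psi\|_K^2\le\varepsilon^{-1}\|\psi\|_2^2\le C_i\varepsilon^{-1}L^{-q}.
$$

Consequently

$$
\|\tilde g\|_K^2\ge\frac{\tilde\nu(\psi)^2}{\|\psi\|_K^2}\ge c_i\varepsilon L^q=c_iL^{q/4}\|h\|_K^2>i^2\|h\|_K^2,
$$

provided that $L$ is large enough. So, for every $i$, (2.6) fails with $A=C=i$. By the second remark, (2.5) fails for all $A$ and $C$. □

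## References

[1] F. Cucker and D.-X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, Cambridge, UK, 2007.

[2] D.-R. Chen, Q. Wu, Y. Ying, and D.-X. Zhou, "Support vector machine soft margin classifiers: error analysis," *Journal of Machine Learning Research*, vol. 5, pp. 1143–1175, 2004.

[3] B.-H. Sheng and D.-H. Xiang, "The convergence rate for a $K$-functional in learning theory," *Journal of Inequalities and Applications*, vol. 2010, Article ID 249507, 18 pages, 2010.

[4] H. N. Mhaskar, "Weighted quadrature formulas and approximation by zonal function networks on the sphere," *Journal of Complexity*, vol. 22, pp. 348–370, 2006.

[5] F. J. Narcowich, X. Sun, J. D. Ward, and H. Wendland, "Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions," *Foundations of Computational Mathematics*, vol. 7, pp. 369–390, 2007.

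[6] H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward, "$L^p$ Bernstein estimates and approximation by spherical basis functions," *Mathematics of Computation*, vol. 79, pp. 1647–1679, 2010.

[7] T. Wenzel, "Sharp inverse statements for kernel approximation: superconvergence and saturation," arXiv:2601.01808, 2026.

[8] T. Hangelbroek, F. J. Narcowich, X. Sun, and J. D. Ward, "Kernel approximation on manifolds II: the $L_\infty$ norm of the $L_2$ projector," *SIAM Journal on Mathematical Analysis*, vol. 43, pp. 662–684, 2011.

[9] Y. Liu, T. Mao, J. W. Siegel, and J. Xu, "Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere," arXiv:2611.00656, 2026.

[10] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[11] R. DeVore and A. Ron, "Approximation using scattered shifts of a multivariate function," *Transactions of the American Mathematical Society*, vol. 362, pp. 6205–6229, 2010.

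[12] J. Bourgain, "Some consequences of Pisier's approach to interpolation," *Israel Journal of Mathematics*, vol. 77, pp. 165–185, 1992.

[13] S. Kislyakov and N. Kruglyak, *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*, Birkhäuser, Basel, Switzerland, 2013.

[14] L. I. Hedberg, "On certain convolution inequalities," *Proceedings of the American Mathematical Society*, vol. 36, pp. 505–510, 1972.

[15] W. Trebels, *Multipliers for $(C,\alpha)$-Bounded Fourier Expansions in Banach Spaces and Approximation Theory*, vol. 329 of *Lecture Notes in Mathematics*, Springer, Berlin, Germany, 1973.

[16] N. Berline, E. Getzler, and M. Vergne, *Heat Kernels and Dirac Operators*, Springer, Berlin, Germany, 1992.

[17] C. A. Micchelli and P. Milman, "A formula for Kergin interpolation in $\mathbb R^k$," *Journal of Approximation Theory*, vol. 29, pp. 294–296, 1980.
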